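# The threshold for independence of orthogonally induced states up to a local filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint law of the reduced density matrices of $n$ vectors from a Haar-random orthonormal basis of $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$. For fixed $n$, Gadhave et al. proved that these states are asymptotically free. We show that their joint law is within total variation distance $C(\sqrt n/d_B+n/(d_Ad_B))$ of an explicit model, in which independent induced states are conjugated by one common matrix and renormalized. We then prove a matching lower bound when the dimensions grow with $d_A/d_B\to c\in(0,\infty)$. If $n/(d_Ad_B)\to t>0$, every coupling with independent induced states fails to admit such a common matrix with asymptotic probability at least $\operatorname{erf}(\sqrt{ct}/4)$. For comparable dimensions, independence in this sense therefore holds exactly when $n=o(d_Ad_B)$.

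## 1 Introduction

The partial trace of a uniformly random pure state on $\mathcal H=\mathcal H_A\otimes\mathcal H_B$ is called an *induced state*. It has the law of a Wishart matrix divided by its trace, and most of what is known about it comes from this representation [2, 3]. Let $d_A$ and $d_B$ be the dimensions of the factors, and let $m=d_Ad_B$. Gadhave, Ghorbanpour, Hickey, Khalkhali, Klingler, Pagliaroli and Parks [1] introduced the *orthogonally induced states*
$$\rho_i=\operatorname{Tr}_B|\psi_i\rangle\langle\psi_i|,\qquad 1\le i\le n,$$
where $\psi_1,\dots,\psi_m$ is a Haar-random orthonormal basis of $\mathcal H$. Each $\rho_i$ is an induced state, and their average is the Grassmannian ensemble. They proved that the matrices $d_A\rho_i$ are asymptotically free when $n$ is fixed and $d_A/d_B\to c$. The joint law was left undetermined.

We ask how far this result can be strengthened, both in the number of states and in the notion of independence. Plain independence is impossible once $n/d_B\to\infty$, because the identity $\sum_{i\le m}\rho_i=d_BI$ becomes detectable (Remark 3). It turns out that a single matrix accounts for the dependence over a much longer range. An invertible matrix $F$ acts on states as a *local filter*,
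$$F\cdot\rho=\frac{F\rho F^*}{\operatorname{Tr}(F\rho F^*)}.$$
Let $W_1,\dots,W_m$ be independent Wishart matrices of size $d_A$ and parameter $d_B$, with sum $S$, and put $\hat\rho_i=S^{-1/2}\cdot(W_i/\operatorname{Tr}W_i)$. Theorem 6 shows that, in all dimensions,
$$d_{TV}\big((\rho_i)_{i\le n},(\hat\rho_i)_{i\le n}\big)\le C\Big(\frac{\sqrt n}{d_B}+\frac nm\Big).$$
Theorem 10 is the converse for $d_A/d_B\to c\in(0,\infty)$ and $n/m\to t>0$. However the $\rho_i$ are coupled with independent induced states, with asymptotic probability at least $\operatorname{erf}(\sqrt{ct}/4)$ no filter carries one family to the other. The filter may depend on both families. In this regime the threshold is thus $n=o(m)$, and the error has order $\sqrt t$ as $t\to0$.

The closest earlier results concern Gaussian approximation of Haar matrices. A $p\times q$ block of a Haar matrix of size $m$ is close to Gaussian in total variation when $pq=o(m)$, and this range is sharp; see Jiang [4], Jiang and Ma [5] and Stewart [6], and [7] for an explicit unitary bound. The range does not contain even one full column, whereas our states depend on $n$ full columns. Jiang's Gram–Schmidt coupling [4] handles $o(m/\log m)$ columns, but only entrywise. Exact formulas are available for the joint law of one projection probability in several orthonormal states [8], and for the marginals of one unitarily invariant matrix [9]. We know of no previous total variation approximation of the family $(\rho_i)$. The comparison model is not new: the $\hat\rho_i$ are the normalized effects of the random POVM of Heinosaari, Jivulescu and Nechita [10].

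The upper bound uses Stein's method with infinitesimal rotations, as in [11], and estimates a Stein discrepancy in the spirit of [12]. To pass to total variation we adapt the obstacle decomposition that Ouyang, Spector and Stockdale [13] used for Riesz transforms. The main estimate shows that the reduced states reveal little about the relative position of two of their purifications. For the lower bound we construct a corrected total purity that is asymptotically invariant under filters.

Section 2 proves the upper bound. Section 3 constructs the invariant, finds its limiting distributions, and deduces the threshold.

## 2 The filtered Wishart ensemble

Write $a=d_A$, $b=d_B$, $N=mb$ and $D=b\min(a,b)$. We identify $\mathcal H$ with the complex $a\times b$ matrices, so that $\rho_i=\psi_i\psi_i^*$. The Hilbert–Schmidt norm of a matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. In this section $C$ denotes absolute constants.

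A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. The standard norm bound for Gaussian matrices shows that a uniform unit vector $\psi\in\mathcal H$ satisfies
$$\|\psi\|^2\le C/\min(a,b)\tag{1}$$
outside an event of negligible probability.

**Definition 1.** Let $G_1,\dots,G_m$ be independent standard complex Gaussian $a\times b$ matrices. Put $W_i=G_iG_i^*$ and $S=\sum_{i\le m}W_i$. The *filtered Wishart ensemble* is the family
$$\hat\rho_i=\frac{S^{-1/2}W_iS^{-1/2}}{\operatorname{Tr}(S^{-1}W_i)}.$$

The matrix $S^{-1/2}(G_1,\dots,G_m)$ has orthonormal rows, and its law is invariant under right multiplication by $\mathrm U(N)$. Call the upper left $a\times nb$ block $Y=(Y_1,\dots,Y_n)\in\mathcal H^n$ of $V\in\mathrm U(N)$ its *corner*. For Haar-distributed $V$, it follows that $(Y_iY_i^*/|Y_i|^2)_{i\le n}$ has the law of $(\hat\rho_i)_{i\le n}$.

We build a similar matrix from the $\psi_i$. Let $g_i$ be Haar-distributed in $\mathrm U(b)$, and let $Nr_i^2$ have the Gamma$(m,1)$ law, all independent of each other and of the basis. Set
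$$\phi_i=\psi_ig_i,\qquad Y_i=r_i\phi_i.\tag{2}$$
Then $Y_iY_i^*/|Y_i|^2=\rho_i$. It therefore suffices to compare (2) with a Haar corner.

### 2.1 Overlaps and conditional moments

**Lemma 1.** *Let $\psi$ be a uniform unit vector, let $g$ be an independent Haar element of $\mathrm U(b)$, and put $z=\langle\psi,\psi g\rangle$. Then $\mathbb E(1-|z|^2)^{-\kappa}\le5$ for $0\le\kappa\le(D-1)/8$.*

*Proof.* Suppose first that $a\le b$, so that $D=m$. For an invertible operator $A$ on $\mathbb C^m$, polar coordinates give $\mathbb E|A\psi|^{-2m}=|\det A|^{-2}$. Hence, for $0<\tau<1$,
$$\mathbb E(1+\tau^2-2\tau\operatorname{Re}z)^{-m}=\mathbb E|\det(I-\tau g)|^{-2a}=(1-\tau^2)^{-a^2}\le(1-\tau^2)^{-m}.$$
The second equality follows from Cauchy's identity and the orthogonality of Schur functions. With $x=2\tau/(1+\tau^2)$, Markov's inequality gives $\mathbb P(\operatorname{Re}z\ge x)\le(1-x^2)^{m/2}$.

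The argument of $z$ is uniform and independent of $|z|$. Let $0<s<1$. If $1-|z|^2\le s$ and $|\arg z|\le\arctan s^{1/4}$, then $\operatorname{Re}z\ge(1-\sqrt s)^{1/2}$. The condition on the argument has probability at least $s^{1/4}/4$. Thus $\mathbb P(1-|z|^2\le s)\le4s^{(m-1)/4}$, and integrating this bound proves the claim.

Now let $a>b$. For each set $I$ of $b$ rows, let $\psi_I$ be the corresponding submatrix, normalized to unit length. Then $\psi^*\psi$ is a convex combination of the matrices $\psi_I^*\psi_I$. Each $\psi_I$ is uniform and independent of its own weight. Since $z=\operatorname{Tr}(\psi^*\psi g)$ and $(1-|z|^2)^{-\kappa}$ is convex in $z$, the claim follows from the case $a=b$. ∎

**Lemma 2.** *Let $\Psi$ be a uniform orthonormal $\ell$-frame in $\mathcal H$, written as an $m\times\ell$ matrix. Let $\mathcal K$ be a uniform $k$-dimensional subspace orthogonal to $\Psi$. Let $\gamma,\gamma'$ be independent, identically distributed random unitaries of $\mathcal H$, independent of $(\Psi,\mathcal K)$, and put $M=\Psi^*\gamma'\gamma^{-1}\Psi$. Whenever the right side below is finite, $(\gamma\Psi,\mathcal K)$ has a density $L$ with respect to the product of the uniform measures, and*
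$$\int L^2\le\mathbb E\det(I-M^*M)^{-k}.$$

*Proof.* Take a uniform frame $\Psi$ and an independent standard complex Gaussian $m\times k$ matrix $\Gamma$. Reweight their joint law by the probability density
$$w_s(\Psi,\Gamma)=(1+s)^{k\ell}e^{-s|\Psi^*\Gamma|^2}.$$
The pair $(\gamma\Psi,\Gamma)$ then has density $\mathbb E_\gamma w_s(\gamma^{-1}\Psi,\Gamma)$. By Gaussian integration, its squared $L^2$ norm is
$$\mathbb E\det\Big(I-\frac{s^2}{(1+s)^2}M^*M\Big)^{-k}\le\mathbb E\det(I-M^*M)^{-k}.$$
As $s\to\infty$, the columns of $\Gamma$ converge in law to independent Gaussian vectors in $\Psi^\perp$. The $L^2$ bound passes to this weak limit. By Jensen's inequality it also survives replacing $\Gamma$ by its column span. ∎

Let $J$ be the flip on $\mathbb C^b\otimes\mathbb C^b$, and put
$$\Theta(g)=g\otimes g^{-1}-J/b.$$
Up to a rearrangement of entries, $\Theta(g)$ is the matrix of $X\mapsto gXg^{-1}$ on traceless matrices, extended by zero on scalars. Its Haar mean is zero, and $|\Theta(g)|^2=b^2-1$. The next result shows that conditioning on all the $\phi_i$ leaves this mean small.

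**Proposition 3.** *If $b\ge12$ and $2\le n\le D/16$, then*
$$\mathbb E\,\big|\mathbb E[\Theta(g_2^{-1}g_1)\mid\phi_1,\dots,\phi_n]\big|^2\le C/b^2.$$

*Proof.* Put $g=g_2^{-1}g_1$, $\mathcal K=\operatorname{span}(\psi_3,\dots,\psi_n)$ and $y=(\phi_1,\phi_2,\mathcal K)$. Given $\mathcal K$, the vectors $\phi_3,\dots,\phi_n$ are independent of $(\psi_1,\psi_2,g_1,g_2)$. By Jensen's inequality, it suffices to prove the bound with conditioning on $y$.

*Step 1: the dependence on $\mathcal K$.* Apply Lemma 2 with $\ell=2$, $k=n-2$, and $\gamma$ equal to right multiplication by $g_1$. For a positive definite $2\times2$ matrix $B$ and a uniform unit vector $v\in\mathbb C^2$, we have $\mathbb E_v\langle v,Bv\rangle^{-2}=1/\det B$. Jensen's inequality and the $\mathrm U(2)$-invariance of the frame give
$$\mathbb E\det(I-M^*M)^{-k}\le\mathbb E(1-|Me_1|^2)^{-2k}.$$
Here $1-|Me_1|^2=(1-|z|^2)(1-\zeta)$, where $z$ is as in Lemma 1 and $\zeta$ is an independent Beta$(1,m-2)$ variable. The expectation is therefore at most $5(m-2)/(m-2-2k)\le10$. So the density of $((\psi_1g_1,\psi_2g_1),\mathcal K)$ has squared $L^2$ norm at most $10$.

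*Step 2: smoothing.* The constraint $\psi_1\perp\psi_2$ makes the conditional law of $g$ singular, so we perturb $g$. Split $\mathbb C^b$ into four orthogonal subspaces whose dimensions differ by at most one, and rotate the splitting uniformly. Let $P_1,\dots,P_4$ be its projections. Put $h=\sum_l\omega_lP_l$, where the $\omega_l$ are independent uniform phases. All these choices are independent of the previous variables. By Schur's lemma, averaging conjugation by $h$ multiplies traceless matrices by $(\mathbb E|\operatorname{Tr}h|^2-1)/(b^2-1)\ge1/5$. Hence
$$|\mathbb E[\Theta(g)\mid y]|\le5\,|\mathbb E[\Theta(gh)\mid y]|.\tag{3}$$

Condition on the $P_l$, and apply Lemma 2 with $\ell=k=1$ and $\gamma$ equal to right multiplication by $h$. Now $M$ has the law of $\sum_l\omega_l\theta_l$, where $\theta_l=|\psi P_l|^2$, and
$$1-|M|^2=\sum_{j<l}\theta_j\theta_l|\omega_j-\omega_l|^2\ge\min_l\theta_l^2\,\sum_{l=2}^4|\omega_l-\omega_1|^2.$$
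The Beta variables $\theta_l$ satisfy $\mathbb E\theta_l^{-2}\le C$, because $b\ge12$. The reciprocal of the last sum is integrable, because it involves three independent angles. Thus $\mathbb E(1-|M|^2)^{-1}\le C$. The pair $(\psi_1g_1,\psi_2g_1)$ is a uniform frame, and the phase of its first vector is uniform. After averaging over the $P_l$, we find that
$$x=(x_1,x_2)=(\psi_1g_1,\psi_2g_1h)$$
has a density $L_1$ on the product of two spheres, with $\int L_1^2\le C$.

Let $L_2$ be the conditional density of $\mathcal K$ given $x$. Step 1 and Jensen's inequality give $\int L_1L_2^2\le10$. By Hölder's inequality,
$$\int(L_1L_2)^{4/3}\le\Big(\int L_1^2\Big)^{1/3}\Big(\int L_1L_2^2\Big)^{2/3}\le C.$$
Because of the factor $g_2^{-1}$, the matrix $gh$ is Haar-distributed and independent of $(x,\mathcal K)$. Moreover $\phi_1=x_1$ and $\phi_2=x_2(gh)^{-1}$. This change of variables preserves the product of the uniform measures. Consequently $(y,gh)$ has a density $\Lambda$ with $\|\Lambda\|_{L^{4/3}}\le C$.

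*Step 3: hypercontractivity.* For $|B|=1$, the function $Q(g)=\langle B,\Theta(g)\rangle$ is a matrix coefficient of the adjoint representation. Schur orthogonality gives $\|Q\|_{L^2}\le(b^2-1)^{-1/2}$. On $\mathrm{SU}(b)$ with the Hilbert–Schmidt metric, $\Delta Q=-2bQ$ and the Ricci curvature is $b/2$. The Bakry–Émery and Gross theorems [14] show that $e^{s\Delta}$ is a contraction from $L^2$ to $L^8$ when $e^{bs}=7$. Thus $\|Q\|_{L^8}\le49\|Q\|_{L^2}$. The same holds on $\mathrm U(b)$, since $Q$ is invariant under phases. For every probability density $\pi$ on $\mathrm U(b)$, we obtain
$$\Big|\int\Theta\,\pi\Big|^2\le\frac C{b^2}\|\pi\|_{L^{8/7}}^2\le\frac C{b^2}\|\pi\|_{L^{4/3}}.$$
Apply this to the conditional density of $gh$ given $y$, and average over $y$:
$$\mathbb E\,|\mathbb E[\Theta(gh)\mid y]|^2\le\frac C{b^2}\int\|\Lambda(y,\cdot)\|_{L^{4/3}}\,dy\le\frac C{b^2}.$$
Together with (3), this proves the proposition. ∎

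### 2.2 Integration by parts

Let $u$ be a smooth real function on $\mathcal H^n$. Write $\partial^2u$ for its array of second derivatives in the holomorphic coordinates. Its blocks $u_{ij}$ are linear functionals on $\mathcal H\otimes\mathcal H$, whose elements we regard as $a^2\times b^2$ matrices. Let $\Delta_i$ be the Euclidean Laplacian in $Y_i$. Let $d_iu$ be the differential in $Y_i$, and put $\mathcal E_iu=d_iu[Y_i]$.

An orthonormal basis $(\xi_\alpha)$ of the skew-Hermitian $k\times k$ matrices satisfies
$$\sum_\alpha\xi_\alpha^2=-kI,\qquad\sum_\alpha\xi_\alpha x\otimes\xi_\alpha y=-y\otimes x,\qquad\sum_\alpha(\xi_\alpha x)(\xi_\alpha y)^*=\langle y,x\rangle I.\tag{4}$$
On $\mathrm U(N)$ we view the $\xi_\alpha$ as left-invariant vector fields and put $\Delta=\sum_\alpha\xi_\alpha^2$. Suppose that $f(V)=u(Y)$ depends only on the corner. Applying (4) to the rows of $V$ gives $\Delta f=\mathcal Lu$, where
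$$\mathcal Lu=\sum_i\Big(\frac12\Delta_iu-N\mathcal E_iu\Big)-2\operatorname{Re}\sum_{i,j}u_{ij}\big[(Y_j\otimes Y_i)J\big].\tag{5}$$

**Proposition 4.** *Let $b\ge12$ and $n\le D/16$, and let $Y$ be given by (2). There is a random tensor $R=(R_{ij})$ such that, for all smooth compactly supported $u$,*
$$\mathbb E\,\mathcal Lu(Y)=2\operatorname{Re}\sum_{i,j}\mathbb E\,u_{ij}(Y)[R_{ij}],\qquad\mathbb E|R|^2\le C\Big(\frac n{b^2}+\frac{n^2}{D^2}\Big).$$

*Proof.* Condition on all the $r_j$ and $g_j$, and let $\xi$ be a skew-Hermitian operator on $\mathcal H$. The mean of $d_iu[r_i(\xi\psi_i)g_i]$ does not change when every $\psi_j$ is replaced by $e^{s\xi}\psi_j$. Differentiate at $s=0$ and sum over an orthonormal basis of such $\xi$. By (4) and the orthogonality of the $\psi_j$,
$$\mathbb E\Big[\frac{r_i^2}2\Delta_iu-m\mathcal E_iu-2\operatorname{Re}\sum_jr_ir_j\,u_{ij}[\psi_jg_i\otimes\psi_ig_j]\Big]=0.$$
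Divide by $r_i^2$ and remove the conditioning. For the term $j=i$, we use
$$2\operatorname{Re}u_{ii}[Y_i\otimes Y_i]=\tfrac12\mathcal E_i^2u-\mathcal E_iu-\tfrac12\partial_\theta^2u,$$
where $\partial_\theta$ rotates the phase of $Y_i$. The last term averages to zero over $g_i$. The density of $r_i$ is proportional to $r^{2m-1}e^{-Nr^2}$, so integration by parts gives
$$\mathbb E\,r_i^{-2}\big(\tfrac12\mathcal E_i^2u+(m-1)\mathcal E_iu\big)=N\,\mathbb E\,\mathcal E_iu.$$
Therefore
$$\mathbb E\Big[\frac12\Delta_iu-N\mathcal E_iu\Big]=2\operatorname{Re}\sum_{j\ne i}\mathbb E\,\frac{r_j}{r_i}\,u_{ij}[\psi_jg_i\otimes\psi_ig_j].$$

We have $\psi_jg_i\otimes\psi_ig_j=(\phi_j\otimes\phi_i)\big(\Theta(g_j^{-1}g_i)+J/b\big)$. The matrix $Y$ depends only on the $\phi_l$ and the independent radii. We may thus replace $\Theta(g_j^{-1}g_i)$ by its conditional mean $\Theta_{ij}$ given $\phi_1,\dots,\phi_n$. Comparison with (5) proves the identity, with
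$$R_{ii}=-r_i^2(\phi_i\otimes\phi_i)J,\qquad R_{ij}=\frac{r_j}{r_i}(\phi_j\otimes\phi_i)\Big(\Theta_{ij}+\Big(\frac1b-r_i^2\Big)J\Big)\quad(i\ne j).$$

The Gamma moments are
$$\mathbb Er_i^4\le\frac2{b^2},\qquad\mathbb E\frac{r_j^2}{r_i^2}\le2,\qquad\mathbb E\frac{r_j^2}{r_i^2}\Big(\frac1b-r_i^2\Big)^2=\frac1{b^2(m-1)}\le\frac2{D^2}.$$
Also $|(\phi_j\otimes\phi_i)J|=1$, $|\Theta_{ij}|\le b$, and $|(\phi_j\otimes\phi_i)\Theta_{ij}|\le\|\phi_j\|\|\phi_i\||\Theta_{ij}|$. Hence $\mathbb E|R_{ii}|^2\le2/b^2$. By (1) and Proposition 3, $\mathbb E|R_{ij}|^2\le C/D^2$ for $i\ne j$. ∎

### 2.3 Total variation

For a function $f$ on $\mathrm U(N)$, put $\nabla^2f=(\xi_\alpha\xi_\beta f)_{\alpha,\beta}$. Unlabelled integrals are taken against Haar probability measure. Since $\Delta$ commutes with every $\xi_\alpha$,
$$\int|\nabla^2f|^2=\int(\Delta f)^2.\tag{6}$$
The decomposition in the next proof is a vector-valued version, for the ordinary Laplacian, of the one in [13].

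**Lemma 5.** *Let $\nu$ be a probability measure on $\mathrm U(N)$ and let $\eta>0$. Suppose that, for every smooth real $f$,*
$$\Big|\int\Delta f\,d\nu\Big|\le\eta\|\nabla^2f\|_{L^2(\nu)}+\eta^2\sup|\nabla^2f|.$$
*Then $d_{TV}(\nu,\mathrm{Haar})\le8\eta$.*

*Proof.* By the Hahn–Banach theorem, $\int\Delta f\,d\nu$ is the pairing of $\nabla^2f$ with a sum of two matrix-valued measures. The first has a density with respect to $\nu$ whose $L^2(\nu)$ norm is at most $\eta$. The second has mass at most $\eta^2$. The heat semigroup commutes with $\nabla^2$, and total variation is weakly lower semicontinuous. After smoothing, we may therefore assume that $\nu$ has a smooth positive density $p$ and that
$$\int p\,\Delta f=\int\langle R_1+R_2,\nabla^2f\rangle,\qquad\int\frac{|R_1|^2}p\le\eta^2,\qquad\int|R_2|\le\eta^2,$$
with $R_1$ and $R_2$ smooth.

Let $\delta=\int(1-p)_+$ be the distance to be bounded. Put $A=R_1\mathbf 1_{\{p\le2\}}$ and $B=R_1\mathbf 1_{\{p>2\}}+R_2$. Since $\nu(p>2)\le2\delta$,
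$$\|A\|_{L^2}\le\sqrt2\,\eta,\qquad\|B\|_{L^1}\le\kappa:=\eta\sqrt{2\delta}+\eta^2.$$
For $\lambda>\kappa$, minimize
$$\int\Big(\tfrac12|\nabla w|^2+\lambda|w|-\langle B,w\rangle\Big)$$
over matrix-valued $w\in H^1$. This convex functional is coercive by the Poincaré inequality and the condition $\lambda>\kappa$. A minimizer satisfies $B=\mu-\Delta w$, where $|\mu|\le\lambda$ everywhere and $\mu=\lambda w/|w|$ on $\Omega=\{w\ne0\}$.

Elliptic regularity gives $w\in H^2$. The first and second derivatives of $w$ therefore vanish almost everywhere outside $\Omega$, so $\mu=B$ there. Test the equation against $w/\sqrt{|w|^2+s}$. The term coming from $-\Delta w$ is nonnegative, and letting $s\downarrow0$ gives $\lambda\operatorname{Haar}(\Omega)\le\int_\Omega|B|$. It follows that
$$\operatorname{Haar}(\Omega)\le\kappa/\lambda,\qquad\|\mu\|_{L^2}^2\le\lambda\|\mu\|_{L^1}\le\lambda\kappa.$$

The function $v=p-1+\sum_{\alpha,\beta}\xi_\beta\xi_\alpha w_{\alpha\beta}$ has mean zero and equals $p-1$ outside $\Omega$. It satisfies $\int v\,\Delta f=\int\langle A+\mu,\nabla^2f\rangle$. By (6), $\|v\|_{L^2}\le\sqrt2\,\eta+\sqrt{\lambda\kappa}$. Hence
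$$\delta\le\operatorname{Haar}(\Omega)+\tfrac12\|v\|_{L^1}\le\kappa/\lambda+\eta+\tfrac12\sqrt{\lambda\kappa}.$$
If $\kappa<1$, the choice $\lambda=\kappa^{1/3}$ gives $\delta\le\eta+\frac32\kappa^{2/3}$. This bound is trivial if $\kappa\ge1$. Finally, if $\delta\ge\eta$, then $\kappa\le(1+\sqrt2)\eta\sqrt\delta$. Thus $\delta\le4\eta^{2/3}\delta^{1/3}$, which gives $\delta\le8\eta$. ∎

**Theorem 6.** *There is an absolute constant $C$ such that, for all $d_A$, $d_B$ and $1\le n\le m$,*
$$d_{TV}\big((\rho_1,\dots,\rho_n),(\hat\rho_1,\dots,\hat\rho_n)\big)\le C\Big(\frac{\sqrt n}{d_B}+\frac nm\Big).$$

*Proof.* We may assume that $\varepsilon=\sqrt n/b+n/m$ is below a small absolute constant. Then $b\ge12$, $n/D\le\varepsilon$ and $a+nb\le N$. Proposition 4 applies and gives $\mathbb E|R|^2\le C\varepsilon^2$. By (1) and the Gamma tail bound, the matrix (2) satisfies
$$\|Y\|^2\le\sum_ir_i^2\|\psi_i\|^2\le Cn/D\le1/16$$
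outside an event of negligible probability.

The group $\mathrm U(N-a)\times\mathrm U(N-nb)$ acts on the last rows and last columns of a unitary matrix. It is transitive on the unitaries with a given corner. Choose $V$ uniformly among the unitaries with corner $Y$ if $\|Y\|\le1/4$, and with corner $0$ otherwise. Let $\nu$ be the law of $V$.

We verify the hypothesis of Lemma 5. Averaging $f$ over the group above preserves $\int\Delta f\,d\nu$ and does not increase either norm of $\nabla^2f$. So we may assume that $f(V)=u(Y)$ depends only on the corner. We may also assume that $f$ vanishes somewhere.

Let $(Y,Y')$ be the first $a$ rows of a unitary $V$ with $\|Y\|<1$. For $X\in\mathcal H^n$, set
$$B=Y'^*(I-YY^*)^{-1}X,\qquad\xi_X=\begin{pmatrix}0&-B^*\\B&0\end{pmatrix}.$$
The corner of $Ve^{s\xi_X}$ is $Y+sX-\frac{s^2}2YB^*B+O(s^3)$. The corner map is therefore a submersion here, so $u$ is smooth on $\{\|Y\|<1\}$. Moreover,
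$$du[X]=\xi_Xf,\qquad4\operatorname{Re}\partial^2u[X\otimes X]=\xi_X^2f-\xi_{iX}^2f.$$
When $\|Y\|\le1/2$, the real-linear map $X\mapsto\xi_X$ has norm at most $2$. Hence
$$|\partial^2u(Y)|\le C|\nabla^2f(V)|.\tag{7}$$
The diameter of $\mathrm U(N)$ is $\pi\sqrt N$, and both $f$ and $\nabla f$ vanish somewhere. On the same set we therefore have $|u|+|du|+|\mathcal Lu|\le m^C\sup|\nabla^2f|$.

Choose a smooth function $\chi$ that equals $1$ near $\{\|Y\|\le1/4\}$, is supported in $\{\|Y\|\le1/2\}$, and has first and second derivatives bounded by $m^C$. Mollifying the indicator of $\{\|Y\|\le3/8\}$ produces one. Apply Proposition 4 to $\chi u$. The event $\|Y\|>1/4$ contributes a negligible multiple of $\sup|\nabla^2f|$. On its complement, use (7) and the Cauchy–Schwarz inequality. Since $\varepsilon\ge1/m$, we obtain
$$\Big|\int\Delta f\,d\nu\Big|\le C\varepsilon\|\nabla^2f\|_{L^2(\nu)}+C\varepsilon^2\sup|\nabla^2f|.$$
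Lemma 5 gives $d_{TV}(\nu,\mathrm{Haar})\le C\varepsilon$. The map $V\mapsto(Y_iY_i^*/|Y_i|^2)_{i\le n}$ sends Haar measure to the law of $(\hat\rho_i)$. It sends $\nu$ to the law of $(\rho_i)$, up to a negligible error. ∎

## 3 The limit of independence

Until Theorem 10, we assume that $a,b\to\infty$ with $a/b\to c\in(0,\infty)$ and $n/m\to t\in(0,1)$. Constants may now depend on $c$ and $t$. We compare the *orthogonal model*, in which $\psi_1,\dots,\psi_n$ is a uniform frame, with the *independent model*, in which they are independent uniform unit vectors.

Write $\operatorname{tr}=\operatorname{Tr}/a$ and $\|X\|_2^2=\operatorname{tr}X^*X$. A bar denotes the average over $1\le i\le n$. For a family of states $(\rho_i)$, put
$$x_i=a\rho_i,\qquad p_i=\operatorname{tr}x_i^2,\qquad s=\overline x-I,\qquad q=\overline{x^2-px}.$$
Both $s$ and $q$ are traceless. The statistic that separates the models is
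$$T=\sum_{i=1}^np_i-2n\operatorname{tr}(sq)+n\operatorname{tr}s^2.$$

We use the following moments of a single induced state [2, 3, 15]:
$$\mathbb Ep_1\to1+c,\qquad\mathbb E\operatorname{tr}x_1^3\to1+3c+c^2,\qquad\operatorname{Var}p_1=\frac{2a^2(a^2-1)(b^2-1)}{(m+1)^2(m+2)(m+3)}.$$
In particular, $n\operatorname{Var}p_1\to2ct$.

### 3.1 Concentration

In either model, a function $f$ that is $L$-Lipschitz for the Euclidean metric on $\mathcal H^n$ satisfies
$$\mathbb P(|f-\mathbb Ef|>u)\le2e^{-mu^2/(CL^2)}.\tag{8}$$
This is concentration on products of unitary groups [16].

By (1), there is a constant $C_0$ such that $\mathcal C=\{\max_i\|x_i\|\le C_0\}$ has a complement of negligible probability. For two families in $\mathcal C$,
$$\|x_i-x_i'\|_2\le C|\psi_i-\psi_i'|,\qquad\|x_i-x_i'\|\le C\sqrt a\,|\psi_i-\psi_i'|.$$
The functions used below are bounded by a fixed power of $m$ and are Lipschitz on $\mathcal C$. We apply (8) to their bounded Lipschitz extensions from $\mathcal C$, which changes their moments negligibly. Comparing such an $f$ with an independent copy also gives, up to a negligible term,
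$$\mathbb E|f^2-\mathbb Ef^2|\le CLm^{-1/2}(\mathbb Ef^2)^{1/2}.\tag{9}$$

**Definition 2.** Fix a large constant $C_1$. A family is *regular* if $\max_i\|x_i\|\le C_0$, if $\|s\|_2+\|q\|_2\le C_1/a$, and if every traceless Hermitian matrix $Z$ satisfies
$$\overline{(\operatorname{tr}Zx)^2}+\overline{(\operatorname{tr}Zx^2)^2}+\Big|\overline{\operatorname{tr}ZxZx}-\|Z\|_2^2\Big|\le a^{-1/4}\|Z\|_2^2.\tag{10}$$

**Lemma 7.** *In both models the family is regular with probability tending to one. Both $n\operatorname{tr}s^2$ and $n\operatorname{tr}(sq)$ converge in probability to $c(1-t)$ in the orthogonal model, and to $c$ in the independent model.*

*Proof.* In the orthogonal model, $\mathbb E[x_j-I\mid\psi_i]=-(x_i-I)/(m-1)$ for $j\ne i$. Hence
$$\mathbb E\,n\operatorname{tr}s^2=\frac{m-n}{m-1}(\mathbb Ep_1-1),\qquad\mathbb E\,n\operatorname{tr}(sq)=\frac{m-n}{m-1}\,\mathbb E(\operatorname{tr}x_1^3-p_1^2).\tag{11}$$
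In the independent model the prefactor is $1$. These means have the stated limits.

The maps $\sqrt n\,s$ and $\sqrt n\,q$ are $O(1)$-Lipschitz on $\mathcal C$ for the norm $\|\cdot\|_2$. They have mean zero by unitary invariance. Applying (8) to their $a^2-1$ coordinates gives $\mathbb E\,n(\|s\|_2^2+\|q\|_2^2)=O(1)$. Now apply (9) to $\sqrt n\|s\|_2$, $\sqrt n\|q\|_2$ and $\sqrt n\|s+q\|_2$. This proves the limits in probability and the required bounds on $s$ and $q$.

It remains to prove (10). Fix $Z$ with $\|Z\|_2=1$. By unitary invariance and Schur's lemma, the means of the three averages in (10) do not depend on $Z$. Averaging over an orthonormal basis of traceless Hermitian matrices shows that they are $O(a^{-2})$, $O(a^{-2})$ and $(a^2-\mathbb Ep_1)/(a^2-1)$, respectively. Each average is $O(\sqrt{a/n})$-Lipschitz on $\mathcal C$. By (8), the probability that $\mathcal C$ holds and one of them deviates by $a^{-1/4}/10$ is at most $6e^{-a^{5/2}/C}$. The unit sphere of such matrices $Z$ has a $1/4$-net with at most $9^{a^2}$ points. The norm of a quadratic form is at most twice its largest absolute value on this net, so a union bound finishes the proof. ∎

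### 3.2 An asymptotic invariant

**Proposition 8.** *If $(\rho_i)$ and $(F\cdot\rho_i)$ are both regular, their values of $T$ differ by $o(1)$, uniformly in the family and in the invertible matrix $F$.*

*Proof.* We use primes for the filtered family. Regularity and $T$ are invariant under unitary conjugation. By polar decomposition and scaling, we may take $F=e^{H/2}$ with $H$ traceless and Hermitian.

We first show that $H$ is small, using the convex potential familiar from operator scaling,
$$\varphi(u)=\overline{\log\operatorname{tr}(e^{uH}x)}.$$
It satisfies $\varphi'(1)-\varphi'(0)=\operatorname{tr}H(s'-s)\le2C_1\|H\|_2/a$. Since $\|s\|\le\sqrt a\|s\|_2\to0$, condition (10) gives
$$\varphi''(0)=\operatorname{tr}(H^2\overline x)-\overline{(\operatorname{tr}Hx)^2}\ge\tfrac12\|H\|_2^2.$$
Each term of $\varphi$ is the cumulant generating function of a random variable bounded by $\|H\|$. Hence $\varphi''(u)\ge e^{-2u\|H\|}\varphi''(0)$ for $u\ge0$. Integrating over $[0,1]$ yields
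$$\|H\|_2\le\frac{4C_1}a(1+2\|H\|)\le\frac{4C_1}a\big(1+2\sqrt a\,\|H\|_2\big).$$
Thus $\|H\|_2=O(1/a)$ and $\|H\|=o(1)$. Rescale $F$ so that $F^2=I+Z$ with $\operatorname{tr}Z=0$. Then $\|Z\|_2=O(1/a)$ and $\|F-I\|=o(1)$.

Put $w_i=\operatorname{tr}Zx_i$ and $v_i=\operatorname{tr}Zx_i^2$. Each is $O(1/a)$, and (10) gives $\overline{w^2}+\overline{v^2}=o(a^{-2})$. Since $x_i'=Fx_iF/(1+w_i)$,
$$p_i'=\frac{p_i+2v_i+\operatorname{tr}Zx_iZx_i}{(1+w_i)^2}=p_i+2(v_i-p_iw_i)+\operatorname{tr}Zx_iZx_i+O(w_i^2+v_i^2+a^{-3}).$$
Summing, and using $n=O(a^2)$, we obtain
$$\sum_ip_i'-\sum_ip_i=2n\operatorname{tr}(Zq)+n\operatorname{tr}Z^2+o(1).\tag{12}$$
The same estimates show that $\overline{|w|}$ and $\overline{|p'-p|}$ are $o(1/a)$.

Write $\approx$ for equality up to $o(1/a)$ in $\|\cdot\|_2$. We have $\overline{xZx}\approx Z$. Indeed, the traceless part is controlled by polarizing (10), and the normalized trace is $\overline v=o(1/a)$. It follows that
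$$s'\approx F(I+s)F-I\approx s+Z,\qquad q'\approx F\,\overline{x(I+Z)x-px}\,F\approx q+Z.$$
Combining these relations with (12),
$$T'-T=n\operatorname{tr}\big[2Zq+Z^2-2(sZ+Zq+Z^2)+2sZ+Z^2\big]+o(1)=o(1).\qquad∎$$

**Proposition 9.** *The variable $T-n\mathbb Ep_1$ converges in law to a normal variable of variance $2ct$. The limit has mean $-c(1-t)$ in the orthogonal model and mean $-c$ in the independent model.*

*Proof.* Put $X_i=p_i-\mathbb Ep_1$. By Lemma 7, it suffices to prove that $\sum_{i\le n}X_i$ converges to $\mathcal N(0,2ct)$ in both models. By (8), $\mathbb EX_i^4=O(m^{-2})$. Lyapunov's theorem settles the independent case.

In the orthogonal case, complete the frame to a Haar basis and let $\mathcal F_k$ be generated by $\psi_1,\dots,\psi_k$. Let $Q_k$ be the projection onto their orthogonal complement. For $k<n$, its rank $m-k$ is of order $m$. The fourth moments of a uniform unit vector give
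$$\mathbb E[p_{k+1}\mid\mathcal F_k]=\frac{a\big(|\operatorname{Tr}_BQ_k|^2+|\operatorname{Tr}_AQ_k|^2\big)}{(m-k)(m-k+1)}.$$
We have $|\operatorname{Tr}_BQ_k|^2=(m-k)^2/a+f_k^2$, where $f_k=|\sum_{i\le k}(\rho_i-I/a)|$. The function $f_k$ is $O(\sqrt a)$-Lipschitz on $\mathcal C$, and (11) gives $\mathbb Ef_k^2=O(a)$. By (9), $\mathbb E|f_k^2-\mathbb Ef_k^2|=O(1)$. The same argument applies to $\operatorname{Tr}_AQ_k$. Therefore
$$\sum_{k<n}\mathbb E\,\big|\mathbb E[X_{k+1}\mid\mathcal F_k]\big|=O(na/m^2)\to0.$$

By exchangeability, $\mathbb E[X_{k+1}^2\mid\mathcal F_k]$ is the conditional mean of $(m-k)^{-1}\sum_{j=k+1}^mX_j^2$. This average has mean $O(1/m)$. Its square root is $O(m^{-1/2})$-Lipschitz on the set $\mathcal C$ for the whole basis. By (9),
$$\sum_{k<n}\mathbb E\,\big|\mathbb E[X_{k+1}^2\mid\mathcal F_k]-\operatorname{Var}p_1\big|=O(nm^{-3/2})\to0.$$
The martingale differences $X_{k+1}-\mathbb E[X_{k+1}\mid\mathcal F_k]$ thus have total conditional variance tending to $2ct$ in probability. The sum of their fourth moments tends to zero. The martingale central limit theorem [17] completes the proof. ∎

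### 3.3 The threshold

**Theorem 10.** *Let $d_A,d_B\to\infty$ with $d_A/d_B\to c\in(0,\infty)$ and $n/m\to t\in(0,1]$. Couple the orthogonally induced states $\rho_1,\dots,\rho_n$ in any way with independent induced states $\sigma_1,\dots,\sigma_n$ having the same parameters $d_A,d_B$. Then*
$$\liminf\ \mathbb P\big(\text{no invertible }F\text{ satisfies }\sigma_i=F\cdot\rho_i\text{ for all }i\le n\big)\ge\operatorname{erf}\Big(\frac{\sqrt{ct}}4\Big).$$

*Proof.* Suppose first that $t<1$. Let $T_\rho$ and $T_\sigma$ be the values of $T-n\mathbb Ep_1$ for the two families. Put $\theta=-c+ct/2$ and fix $\delta>0$. By Lemma 7 and Proposition 8, the probability that a filter exists and $|T_\rho-T_\sigma|>\delta$ tends to zero. The probability that no filter exists is therefore at least
$$\mathbb P(T_\rho>\theta+\delta)-\mathbb P(T_\sigma>\theta)-o(1).$$
Apply Proposition 9 and let $\delta\to0$. The limit is the probability that a standard normal variable has absolute value at most $ct/(2\sqrt{2ct})$. This equals $\operatorname{erf}(\sqrt{ct}/4)$.

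If $t=1$, apply the result to the first $\lfloor t'm\rfloor$ states and let $t'\uparrow1$. ∎

**Corollary 11.** *Let $d_A,d_B\to\infty$ with $d_A/d_B\to c\in(0,\infty)$, and let $1\le n\le m$. The following are equivalent.*

1. *$n=o(d_Ad_B)$.*
2. *$d_{TV}((\rho_i)_{i\le n},(\hat\rho_i)_{i\le n})\to0$.*
3. *The $\rho_i$ can be coupled with independent induced states $\sigma_i$ so that, with probability tending to one, a single filter carries $\rho_i$ to $\sigma_i$ for every $i\le n$.*

*If $n/m\to t$, then the distance in statement 2 and the least failure probability in statement 3 both lie asymptotically between $\operatorname{erf}(\sqrt{ct}/4)$ and $C(\sqrt{ct}+t)$, where $C$ is absolute.*

*Proof.* Take a maximal coupling of $(\rho_i)$ with $(\hat\rho_i)$, and extend it to the matrices $W_i$ of Definition 1. The states $\sigma_i=W_i/\operatorname{Tr}W_i$ are independent and induced. Whenever the coupling succeeds, $\sigma_i=S^{1/2}\cdot\rho_i$ for all $i\le n$. The least failure probability is thus at most the total variation distance. Theorem 6 gives the upper bounds. Theorem 10, applied along subsequences on which $n/m$ converges, gives the lower bounds. ∎

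**Remark 3.** For comparable dimensions, the filter cannot be omitted when $n/d_B\to\infty$. By (11), the means of $n\operatorname{tr}s^2$ in the two models differ by $(c+o(1))(n-1)/(m-1)$. By (9), its fluctuations are $O(m^{-1/2})$, uniformly in $n$. The distance between the law of $(\rho_i)$ and the product of its marginals therefore tends to one. In the range $d_B\ll n\ll d_Ad_B$, the states are far from independent, and yet one filter removes all of the dependence asymptotically.

**Remark 4.** The filter in Corollary 11 is close to a scalar, since $\|S/N-I\|=O(1/d_B)$ with probability tending to one. For comparable dimensions and $n=o(m)$, the coupling therefore satisfies
$$\max_{i\le n}\|d_A\rho_i-d_A\sigma_i\|=O(1/d_B)$$
with probability tending to one. For fixed $n$, this recovers the asymptotic freeness proved in [1] from that of independent Wishart matrices.

**Remark 5.** Theorem 6 holds in all dimensions, but Theorem 10 assumes that they are comparable. We have not determined the threshold when $d_A/d_B$ tends to zero or infinity.
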